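# A Short Analysis of Distributed Averaging for Stochastic k-PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed stochastic $k$-PCA, $m$ machines hold $n$ samples each, and a server must estimate the top of the spectrum of the second moment matrix from short summaries. Bhaskara and Wijewardena proved that averaging the local rank-$k$ approximations gives an error of order $\kappa_1/n+\kappa_2/\sqrt{mn}$, for explicit spectral parameters $\kappa_1,\kappa_2$. We give a short proof of their theorem, valid for all $m$ and $n$. It rests on two exact matrix identities and the standard concentration bound for a sample covariance matrix. It needs no perturbation expansion, no bias–variance decomposition, and no separate treatment of machines with large errors. A few more lines improve the bound by a factor of $\lambda_k/\lambda_1$.

## 1 Introduction

Principal component analysis (PCA) describes a distribution through the leading eigenvalues and eigenvectors of its second moment matrix. When the samples are spread over many machines, a cheap approach is *distributed averaging*: every machine solves its own problem, and a server averages the answers. The difficulty is to explain why this helps. The local answers depend nonlinearly on the data, so their errors need not have mean zero.

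Garber, Shamir and Srebro [6] analyzed averaging for the top eigenvector. Fan, Wang, Wang and Zhu [5] handled the top $k$-dimensional subspace by averaging projection matrices. Bhaskara and Wijewardena [1] averaged the local rank-$k$ approximations instead, which lets the server recover individual eigenvalues and eigenvectors. This paper gives a simpler proof of their main theorem.

### 1.1 Problem setup and motivation

We write $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For a real random variable $Z$, the sub-exponential norm is $\|Z\|_{\psi_1}=\sup_{p\ge1}(\mathbb E|Z|^p)^{1/p}/p$.

**Formal setting.** Let $\mathcal D$ be a distribution on $\mathbb R^d$, and let $A=\mathbb E_{x\sim\mathcal D}\,xx^T$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$. As in [1], we assume that $\mathcal D$ is sub-Gaussian:
$$\|(u^Tx)^2\|_{\psi_1}\le K\,u^TAu\qquad\text{for all }u\in\mathbb R^d.$$
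Fix $1\le k<d$ with $\Delta_k=\lambda_k-\lambda_{k+1}>0$, and note that $\Delta_k\le\lambda_k\le\lambda_1$. Let $\Pi$ be the orthogonal projection onto the span of the top $k$ eigenvectors of $A$. The target is the best rank-$k$ approximation $A_k=A\Pi$. The data are $mn$ independent samples from $\mathcal D$, with $n$ on each machine. The constants $C,C_0,C_1,C_2$ depend only on $K$.

**Motivation.** The only earlier proof of the theorem that we know is the one in [1], which splits the error into bias and variance.

For the bias, it imports a first-order expansion of the empirical projection with a quadratic remainder [5, Lemma 2]. The expansion requires a perturbation of norm at most $\Delta_k/10$. A second estimate therefore covers larger perturbations, and the two must be given a common linear term before taking expectations.

For the variance, it bounds the fluctuation of one machine and applies a Hilbert space concentration inequality of Bosq [2]. The one-machine bound [1, Lemma 7] assumes $n\ge\lambda_1\mathrm{Tr}(A)/\Delta_k^2$.

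### 1.2 Our contributions

We replace these steps with one deterministic inequality (Theorem 2), which holds for perturbations of any size and is proved by reading two identities entry by entry. The only probabilistic result we cite is concentration of a sample covariance matrix [8], an input that [1] also uses, through [5, Lemma 3]. No lower bound on $n$ is needed. Section 4 records the improvement by $\lambda_k/\lambda_1$.

Two of the ideas have clear precedents. First, our identities express that a spectral projection is idempotent and commutes with its matrix. Basing perturbation theory on these two properties goes back at least to McWeeny [9], and Reiss and Wahl [10] use an algebraic calculus of projections for PCA.

Second, Charisopoulos, Benson and Damle [3, Theorem 1] prove a deterministic bound that is linear in the pooled error and quadratic in the local errors. This is the closest precedent for Theorem 2. Their result concerns a different estimator, the average of Procrustes-aligned bases. It uses a local expansion and requires every local error to be below $\Delta_k/8$.

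The simplification here comes from averaging the exact identities before estimating anything. The resulting remainder grows only linearly for large errors, so it is sub-exponential and can be averaged over the machines by the triangle inequality.

## 2 Spectral approximation via distributed averaging

Let $\widehat A^{(j)}$ be the average of $xx^T$ over the samples on machine $j$. Let $\widehat\Pi_j$ project onto the span of its top $k$ eigenvectors, with ties broken by any measurable rule. The algorithm of [1] is as follows.

---

**Algorithm 1** Distributed averaging

**Local:** Machine $j$ sends $\widehat A^{(j)}_k=\widehat A^{(j)}\widehat\Pi_j$, encoded as $k$ eigenvectors scaled by the square roots of their eigenvalues.

**Server:** Form $\widetilde A_k=\frac1m\sum_{j=1}^m\widehat A_k^{(j)}$ and return its $k$ leading eigenpairs.

---

### 2.1 The estimation guarantee

**Theorem 1** ([1, Theorem 1]). *For all $m,n\ge1$,*
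$$\Big\|\,\|\widetilde A_k-A_k\|_F\Big\|_{\psi_1}\le C_1\frac{\kappa_1}{n}+C_2\frac{\kappa_2}{\sqrt{mn}},$$
*where*
$$\kappa_1=\frac{\sqrt k\,\lambda_1^2\,\mathrm{Tr}(A)}{\Delta_k^2},\qquad \kappa_2=\frac{\lambda_1\sqrt{k\lambda_1\mathrm{Tr}(A)}}{\Delta_k}.$$

Bounds for individual eigenvalues and eigenvectors then follow from the theorems of Weyl and Davis–Kahan, as discussed in [1, Section 2.1].

## 3 Analysis: estimating $A_k$

**Outline of the argument.** We first express $\widetilde A_k-A_k$ through the average error $\overline X$ of the local projections. In an eigenbasis of $A$, idempotence controls the two diagonal blocks of $\overline X$, and the symmetry of $\widetilde A_k$ controls the two off-diagonal blocks. This gives a deterministic bound in terms of the covariance errors, to which we then apply concentration.

Throughout, we write
$$E_j=\widehat A^{(j)}-A,\qquad X_j=\widehat\Pi_j-\Pi,\qquad \overline E=\frac1m\sum_jE_j,\qquad \overline X=\frac1m\sum_jX_j.$$
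All of these matrices are symmetric. We measure a local error by
$$q(E)=\min\{\|E\|_2^2,\ \lambda_1\|E\|_2\}.$$

### 3.1 Analyzing the average

**Theorem 2.** *For arbitrary positive semidefinite matrices $\widehat A^{(1)},\dots,\widehat A^{(m)}$,*
$$\|\widetilde A_k-A_k\|_F\le\frac{3\sqrt k\,\lambda_1}{\Delta_k}\,\|\overline E\|_2+\frac{15\sqrt k\,\lambda_1}{\Delta_k^2}\cdot\frac1m\sum_jq(E_j).$$

We will use the ordinary Davis–Kahan bound [4], in a form that involves only the gap of $A$ (compare [11]). Its short proof is included in Section A.1.

**Lemma 3.** *For every $j$, we have $\|X_j\|_2\le\min\{1,\ 2\|E_j\|_2/\Delta_k\}$.*

*Proof of Theorem 2.* Put
$$W=\overline E\,\Pi+\frac1m\sum_jE_jX_j,\qquad S=\frac1m\sum_jX_j^2.$$
Averaging the equations $\widehat A_k^{(j)}=(A+E_j)(\Pi+X_j)$ and $\Pi+X_j=(\Pi+X_j)^2$ over $j$ gives, respectively,
$$\widetilde A_k-A_k=A\overline X+W,\tag{1}$$
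$$\overline X-\Pi\overline X-\overline X\Pi=S.\tag{2}$$
The left side of (1) is symmetric, so $A\overline X-\overline XA=W^T-W$.

Work in an orthonormal basis in which $A=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ and $\Pi=\mathrm{diag}(I_k,0)$. Taking the $(a,b)$ entry of (2) and of the last equation, we find
$$|\overline X_{ab}|=\begin{cases}|S_{ab}|&\text{if }a,b\le k\text{ or }a,b>k,\\[4pt] \dfrac{|W_{ba}-W_{ab}|}{|\lambda_a-\lambda_b|}&\text{otherwise.}\end{cases}\tag{3}$$
In the second case $|\lambda_a-\lambda_b|\ge\Delta_k$. Hence $\|\overline X\|_F\le\|S\|_F+2\|W\|_F/\Delta_k$, and (1) gives
$$\|\widetilde A_k-A_k\|_F\le\lambda_1\|\overline X\|_F+\|W\|_F\le\lambda_1\|S\|_F+\frac{3\lambda_1}{\Delta_k}\|W\|_F.$$

Let $\eta=\frac1m\sum_j\|E_j\|_2\|X_j\|_2$. Each $X_j$ has rank at most $2k$, so $\|X_j\|_F\le\sqrt{2k}\,\|X_j\|_2$. Using $\|MN\|_F\le\|M\|_2\|N\|_F$, and applying Lemma 3 to one factor of $X_j^2$, we obtain
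$$\|W\|_F\le\sqrt k\,\|\overline E\|_2+\sqrt{2k}\,\eta,\qquad \|S\|_F\le\frac{2\sqrt{2k}\,\eta}{\Delta_k}.\tag{4}$$
Therefore
$$\|\widetilde A_k-A_k\|_F\le\frac{\sqrt k\,\lambda_1}{\Delta_k}\Big(3\|\overline E\|_2+5\sqrt2\,\eta\Big).\tag{5}$$
Finally, Lemma 3 and $\Delta_k\le\lambda_1$ give $\|E_j\|_2\|X_j\|_2\le2q(E_j)/\Delta_k$. Since $10\sqrt2<15$, the theorem follows. $\square$

### 3.2 Analyzing the sampling error

We use the following bound of Koltchinskii and Lounici [8, Theorem 9]. Let $x_1,\dots,x_N$ be independent samples from $\mathcal D$, let $E=\frac1N\sum_ix_ix_i^T-A$, and let $r=\mathrm{Tr}(A)/\lambda_1$. There is a constant $C_0\ge1$ such that for all $N\ge1$ and $t\ge1$, with probability at least $1-e^{-t}$,
$$\|E\|_2\le C_0\lambda_1\max\left\{\sqrt{\frac rN},\ \frac rN,\ \sqrt{\frac tN},\ \frac tN\right\}.\tag{6}$$
The statement in [8] uses an effective rank that is at most $r$, and it assumes centered vectors. Centering is no restriction here: multiplying each $x_i$ by an independent uniform sign centers it and changes neither $E$ nor $K$.

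**Lemma 4.** *For every $N\ge1$,*
$$\|q(E)\|_{\psi_1}\le C\,\frac{\lambda_1\mathrm{Tr}(A)}{N},\qquad \big\|\,\|E\|_2\big\|_{\psi_1}\le C\left(\sqrt{\frac{\lambda_1\mathrm{Tr}(A)}N}+\frac{\mathrm{Tr}(A)}N\right).$$

*Proof.* Put $s=tr/N$. Since $r,t\ge1$, inequality (6) implies $\|E\|_2\le C_0\lambda_1z$, where $z=\max\{\sqrt s,s\}$. We have $\min\{z^2,z\}=s$. So with probability at least $1-e^{-t}$,
$$q(E)\le t\cdot C_0^2\lambda_1^2\,\frac rN,\qquad \|E\|_2\le t\cdot C_0\lambda_1\left(\sqrt{\frac rN}+\frac rN\right).$$
If $Z\ge0$ satisfies $\Pr[Z>ta]\le e^{-t}$ for all $t\ge1$, then $Z$ is stochastically dominated by $a(1+\xi)$ with $\xi$ standard exponential, and so $\|Z\|_{\psi_1}\le2a$. This gives both claims. $\square$

*Proof of Theorem 1.* Each $E_j$ is the covariance error of $n$ samples, and $\overline E$ is the covariance error of all $mn$ samples. Take $\psi_1$ norms in Theorem 2, and apply the triangle inequality and Lemma 4:
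$$\Big\|\,\|\widetilde A_k-A_k\|_F\Big\|_{\psi_1}\le3C\left(\frac{\kappa_2}{\sqrt{mn}}+\frac{\Delta_k}{\lambda_1}\cdot\frac{\kappa_1}{mn}\right)+15C\,\frac{\kappa_1}{n}\le18C\,\frac{\kappa_1}n+3C\,\frac{\kappa_2}{\sqrt{mn}}.\qquad\square$$

## 4 A sharper bound for small $\lambda_k$

The step $\|A\overline X\|_F\le\lambda_1\|\overline X\|_F$ is wasteful when $\lambda_k$ is much smaller than $\lambda_1$. Multiplying (3) by $\lambda_a$ before taking norms gives a stronger result.

**Theorem 5.** *For all $m,n\ge1$,*
$$\Big\|\,\|\widetilde A_k-A_k\|_F\Big\|_{\psi_1}\le C\,\frac{\lambda_k}{\lambda_1}\left(\frac{\kappa_1}n+\frac{\kappa_2}{\sqrt{mn}}\right).$$

The proof is in Section A.2.

## A Supplementary material: remaining proofs

### A.1 Proof of Lemma 3

Let $Y_j=\Pi(I-\widehat\Pi_j)$. The two projections have equal rank, so $\|X_j\|_2=\|Y_j\|_2\le1$: both norms equal the sine of the largest principal angle between their ranges [7, Section 2.5]. Since each projection commutes with its own matrix,
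$$AY_j=Y_j\,(I-\widehat\Pi_j)\widehat A^{(j)}-\Pi E_j(I-\widehat\Pi_j).$$
The columns of $Y_j$ lie in the range of $\Pi$, so $\|AY_j\|_2\ge\lambda_k\|Y_j\|_2$. By Weyl's inequality,
$$\|(I-\widehat\Pi_j)\widehat A^{(j)}\|_2=\lambda_{k+1}(\widehat A^{(j)})\le\lambda_{k+1}+\|E_j\|_2.$$
Combining these with $\|Y_j\|_2\le1$ gives
$$\lambda_k\|Y_j\|_2\le\|AY_j\|_2\le\lambda_{k+1}\|Y_j\|_2+2\|E_j\|_2,\tag{7}$$
and hence $\|Y_j\|_2\le2\|E_j\|_2/\Delta_k$. $\square$

### A.2 Proof of Theorem 5

In the second case of (3), one of $\lambda_a,\lambda_b$ is at most $\lambda_{k+1}$. Thus $\lambda_a/|\lambda_a-\lambda_b|\le1+\lambda_{k+1}/\Delta_k=\lambda_k/\Delta_k$. Multiplying (3) by $\lambda_a$ and using (1), we get
$$\|\widetilde A_k-A_k\|_F\le\|AS\|_F+\frac{3\lambda_k}{\Delta_k}\|W\|_F.$$
Since $X_j=(I-\Pi)X_j-Y_j$, inequality (7) and Lemma 3 give
$$\|AX_j\|_2\le\lambda_{k+1}\|X_j\|_2+\|AY_j\|_2\le2\lambda_{k+1}\|X_j\|_2+2\|E_j\|_2\le\frac{4\lambda_k}{\Delta_k}\|E_j\|_2.$$
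It follows that $\|AS\|_F\le\frac1m\sum_j\|AX_j\|_2\|X_j\|_F\le4\sqrt{2k}\,\lambda_k\eta/\Delta_k$. Together with the bound on $\|W\|_F$ in (4), this yields
$$\|\widetilde A_k-A_k\|_F\le\frac{\sqrt k\,\lambda_k}{\Delta_k}\Big(3\|\overline E\|_2+7\sqrt2\,\eta\Big).$$
The right side is at most $\frac75\cdot\frac{\lambda_k}{\lambda_1}$ times the right side of (5). Section 3 bounds the $\psi_1$ norm of the latter by a constant times $\kappa_1/n+\kappa_2/\sqrt{mn}$, which proves the theorem. $\square$
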